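\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\eps{\varepsilon}
\def\Gmin{\Gamma_{\min}}
\def\Gav{\Gamma_{\mathrm{av}}}
\def\Tav{T_{\mathrm{av}}}
\def\Tb{T_{\mathrm{best}}}
\def\Td{T^{\downarrow}_{\mathrm{best}}}

\begin{document}
\title{\bf Warm-Up and the Cost of Confidence for Stochastic Subgradient Descent on Lipschitz Weakly Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu, Xu and Ji proved high-probability guarantees for stochastic subgradient descent (SsGD) on Lipschitz weakly convex objectives under heavy-tailed noises. We determine, up to constant factors, the best guarantee that vanilla SsGD can have under any deterministic step-size schedule. Fix the problem parameters, a small accuracy $\eps$ for the gradient of the Moreau envelope, and a small failure probability $\delta$, and put $L=\log(1/\delta)$. Under sub-Weibull noise with tail parameter $\theta>1$, the best iterate needs
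\[
\Theta\Big(\eps^{-4}+\eps^{-2}L^{\theta}\big/\log^{\theta-1}(e+\eps^2L^\theta)\Big)
\]
steps. A geometric warm-up attains this bound, while non-increasing schedules need $\Theta(\eps^{-4}+\eps^{-2}L^\theta)$ steps. Under a bounded $p$-th central moment, $p\in(1,2]$, the complexity is $\Theta(\eps^{-2p/(p-1)}\delta^{-\alpha})$. Here $\alpha=1/(p-1)$ for the step-size-weighted average of squared gradients, $\alpha=1/p$ for the best iterate with non-increasing steps, and $\alpha=1/(2p-1)$ for the best iterate with arbitrary steps. A warm-up is again optimal. The lower bounds allow arbitrarily long steps, and use smooth objectives in dimension at most three with state-dependent noise. They also show that the exponent $2p/(p-1)$ is exact for the single-sample clipped method as tuned by Zhu, Xu and Ji.
\end{abstract}

\section{Introduction}
We consider the problem
\begin{align}
\min_{x\in\X}f(x),
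\end{align}
where $\X\subseteq\R^d$ is closed and convex, and $f$ is Lipschitz and $\rho$-weakly convex, that is, $f+\frac\rho2\|\cdot\|^2$ is convex. Given unbiased stochastic subgradients $g_t=g(x_t,\zeta_t)$ and a schedule $\eta_1,\dots,\eta_T>0$, stochastic subgradient descent (SsGD) computes
\begin{align}\label{eq:ssgd}
x_{t+1}=\mathrm{Proj}_\X(x_t-\eta_tg_t).
\end{align}
Following \citet{DD}, we measure stationarity by the gradient of the Moreau envelope. We want it to be at most $\eps$ with probability at least $1-\delta$, and we write $L=\log(1/\delta)$.

\citet{ZXJ} studied this problem under two models for the gradient noise $\xi$. The first is the sub-Weibull model with tail parameter $\theta\ge1/2$:
\begin{align}\label{eq:sw}
\E\exp\{(\|\xi\|/\sigma)^{1/\theta}\}\le2.
\end{align}
Their Theorem~1 bounds a weighted average of squared Moreau gradients for a general schedule. After tuning, it gives $O(\eps^{-4}L^{2\theta})$ iterations. For $\theta>1$ the bound contains a factor $\log^{\theta-1}(T/\delta)$, which they suggest may be inherent. The schedule enters only through $\sum\eta_t$, $\sum\eta_t^2$ and $\max\eta_t$, so reordering the steps leaves the bound unchanged. This leads to our first question.
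\begin{center}
\textit{Q1: Under sub-Weibull noises, what is the best guarantee that any schedule can give,\\ and does the order of the steps matter?}
\end{center}
The second model is a bounded $p$-th central moment ($p$-BCM), with $p\in(1,2]$:
\begin{align}\label{eq:bcm}
\E\|\xi\|^p\le\sigma^p.
\end{align}
Here \citet{ZXJ} clip the gradients and obtain $\widetilde O(\eps^{-2p/(p-1)})$ iterations, with polylogarithmic dependence on $1/\delta$.
\begin{center}
\textit{Q2: Under $p$-BCM noises, how much of this guarantee can be obtained\\ from the schedule alone, without clipping?}
\end{center}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llcc}
\toprule
Criterion&Schedules&Sub-Weibull, $\theta>1$&$p$-BCM\\
\midrule
weighted average&all&$\eps^{-4}+\eps^{-2}L^\theta$&$\eps^{-\frac{2p}{p-1}}\delta^{-\frac1{p-1}}$\\
best iterate&non-increasing&$\eps^{-4}+\eps^{-2}L^\theta$&$\eps^{-\frac{2p}{p-1}}\delta^{-\frac1p}$\\
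best iterate&all&$\eps^{-4}+\dfrac{\eps^{-2}L^\theta}{\log^{\theta-1}(e+\eps^2L^\theta)}$&$\eps^{-\frac{2p}{p-1}}\delta^{-\frac1{2p-1}}$\\
\bottomrule
\end{tabular}
\caption{Complexity of vanilla SsGD with the best deterministic schedule, for fixed problem parameters and small $\eps,\delta$. Each entry is both an upper and a lower bound, jointly in $\eps$ and $\delta$.}\label{tab}
\end{table}

Table~\ref{tab} answers both questions. Our contributions are the following.
\begin{itemize}
\item Under sub-Weibull noises we find the \textbf{optimal complexity over all deterministic schedules} (Theorem~\ref{thm:sw}). For the criterion of \citet{ZXJ} and $\theta>1$, the bound $\eps^{-4}L^{2\theta}$ improves to $\eps^{-4}+\eps^{-2}L^\theta$ and no further. For the best iterate, a geometric warm-up saves a further factor $(\log\log(1/\delta))^{\theta-1}$ as $\delta\to0$, and no schedule saves more.
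\item Under $p$-BCM noises we show that \textbf{warm-up beats every non-increasing schedule by a power of $1/\delta$} for the best iterate, and that the optimal exponent is $1/(2p-1)$ (Theorems~\ref{thm:each} and~\ref{thm:bcm}). With finite variance and fixed $\eps$, the worst-case failure probability has order $T^{-2}$ for the best non-increasing schedule, $T^{-5/2}$ for a linear warm-up, and $T^{-3}$ for the best schedule.
\item We construct \textbf{smooth hard instances in dimension two or three for arbitrary schedules} (Lemma~\ref{lem:hard}). They also show that the accuracy exponent of \citet{ZXJ} is exact for their tuning of single-sample clipped SsGD (Corollary~\ref{cor:clip}).
\end{itemize}

\section{Related work}
\subsection{SGD under sub-Weibull noises}
High-probability upper bounds for smooth nonconvex objectives are due to \citet{MDB} and \citet{LL}. They were extended to weakly convex objectives by \citet{ZXJ}, and to heavier tails and general non-increasing schedules by \citet{TIK}. Bounds in which the heavy tail enters only a lower-order term are known for convex problems \citep{EP}, and for smooth nonconvex problems with more than two moments \citep{Wu}. Our upper bound for the weighted average is of this kind and uses standard tools.

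\citet{ABJKS} study the failure probability of the best iterate at fixed accuracy. They obtain nearly matching bounds for vanilla SGD under bounded noise, and use clipping for heavy tails. We are not aware of an earlier determination of the optimal schedule for unclipped SGD when $\theta>1$.

\subsection{SGD under $p$-BCM noises}
The closest lower bound is that of \citet[Theorem~5.11]{FHL}. For smooth objectives, with no bound on the gradient, they prove that vanilla SGD has complexity $\eps^{-2p/(p-1)}$ at fixed confidence, and their lower bound has a factor $\delta^{-1/(p-1)}$. It covers every \emph{non-increasing} schedule. In their example a rare noise value throws the iterate onto a long segment of constant slope. We use this idea too. We remove the monotonicity restriction, and we show that on the Lipschitz class this changes the optimal dependence on $\delta$. Polynomial dependence on $1/\delta$ was shown earlier by \citet{Sad}.

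\citet{DS} proved an $\Omega(\eps^{-4})$ bound for general step sizes under bounded variance, in a dimension that grows with $T$. In their construction, descent along one coordinate is cancelled by noise in the others. Ours follows the same principle, but reuses a periodic coordinate. This keeps the dimension and the Lipschitz constant bounded for arbitrarily long runs.

Our lower bounds concern the iteration \eqref{eq:ssgd}. For general first-order methods, \citet{Zhang} proved a lower bound of order $\eps^{-(3p-2)/(p-1)}$, and \citet{TPKO} report that a retuned clipped method attains this order on weakly convex problems. \citet{LP} proved an $\Omega(\eps^{-4})$ bound for deterministic methods with exact subgradients. Finally, \citet{AIL} and \citet{LGPKZ} explain the benefit of warm-up by curvature that changes along the run. In our setting the curvature bound is constant, and the benefit comes from the tails of the noise.

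\section{Preliminaries}
\textbf{Notation.} We write $[T]=\{1,\dots,T\}$ and $S_t=\sum_{i\le t}\eta_i$. The norm is Euclidean and $\partial f$ is the Fr\'echet subdifferential. The samples $\zeta_t$ are i.i.d., and $\E_t$ is expectation given $\zeta_1,\dots,\zeta_{t-1}$. Positive constants $c,C$ may change from line to line. They depend only on $\theta$ or $p$, as do numbered constants and the constants in $\asymp$.

\begin{assumption}\label{a:1}
$f$ is $\rho$-weakly convex on an open convex set containing $\X$, and $\|h\|\le G$ for all $x\in\X$ and $h\in\partial f(x)$.
\end{assumption}
\begin{assumption}
The initial point $x_1\in\X$ satisfies $f(x_1)-\inf_\X f\le\Delta$.
\end{assumption}
\begin{assumption}\label{a:3}
For each $x\in\X$, $\E g(x,\zeta)\in\partial f(x)$, and the noise $\xi=g(x,\zeta)-\E g(x,\zeta)$ satisfies \eqref{eq:sw} or \eqref{eq:bcm}, according to the model. We say that it has level $\sigma$.
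\end{assumption}
An \emph{instance} is a tuple $(\X,f,x_1,g)$, in any dimension, that satisfies Assumptions~\ref{a:1}--\ref{a:3}. It is \emph{smooth} if $\X=\R^d$ and $\nabla f$ is $\rho$-Lipschitz. The Moreau envelope is
\[
f_{1/2\rho}(x)=\min_{y\in\X}\{f(y)+\rho\|y-x\|^2\}.
\]
It is continuously differentiable, with gradient $2\rho(x-\hat x)$, where $\hat x$ is the minimizer \citep{DD}.\footnote{\citet{ZXJ} also use $f_{1/3\rho}$, which changes gradient norms by a bounded factor. Indeed, its proximal map is $\frac32$-Lipschitz and sends $x-\frac13(x-\hat x)$ to $\hat x$. So it sends $x$ to within $\frac12\|x-\hat x\|$ of $\hat x$.} Put
\[
\Gamma_t=\|\nabla f_{1/2\rho}(x_t)\|,\qquad \Gmin=\min_{t\in[T]}\Gamma_t,\qquad \Gav=\Big(\frac1{S_T}\sum_{t=1}^T\eta_t\Gamma_t^2\Big)^{1/2}\ge\Gmin .
\]

\begin{definition}
$\Tb$ is the least $T$ for which some deterministic schedule in $(0,\infty)^T$ gives $\P(\Gmin>\eps)\le\delta$ on every instance. $\Td$ is defined in the same way over non-increasing schedules. $\Tav$ is defined over all schedules, with $\Gav$ in place of $\Gmin$. The schedule may depend on $\eps$, $\delta$ and the problem parameters.
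\end{definition}

Replacing $f$ by $\rho G^{-2}f(G\,\cdot/\rho)$ gives $\rho=G=1$, and turns $(\Delta,\sigma,\eps,\eta_t)$ into $(\rho\Delta/G^2,\sigma/G,\eps/G,\rho\eta_t)$. Except in Corollary~\ref{cor:clip}, we assume
\begin{align}\label{eq:regime}
\rho=G=1,\qquad \sigma\ge1,\qquad\Delta\ge1,\qquad0<\eps\le\eps_0,\qquad0<\delta\le1/16,
\end{align}
where $\eps_0$ is a sufficiently small constant. Table~\ref{tab} follows for all fixed positive parameters: increase $\sigma$ and $\Delta$ for the upper bounds, and decrease $G$ to $\min\{G,\sigma,\sqrt{\rho\Delta}\}$ for the lower bounds. With $p=2$ in the sub-Weibull model, define
\begin{align}
\bar\eta=\Big(\frac{\eps^2}{\sigma^p}\Big)^{\frac1{p-1}},\qquad N=\frac1{\eps^2\bar\eta}=\Big(\frac\sigma{\eps^2}\Big)^{\frac p{p-1}},\qquad\tilde\eta_t=\min\{\eta_t,\bar\eta\},\qquad R_t=\sum_{i\le t}\tilde\eta_i .
\end{align}

\section{Main results}
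The upper bounds below hold for all instances. The lower bounds use only smooth instances, of dimension at most three in Section~\ref{sec:sw} and at most two in Section~\ref{sec:bcm}. Thus, in the regime \eqref{eq:regime}, nonsmoothness costs SsGD only a constant factor compared with smooth Lipschitz objectives.

\subsection{SsGD under sub-Weibull noises}\label{sec:sw}
\begin{theorem}\label{thm:sw}
Consider the sub-Weibull model under \eqref{eq:regime}. Put $T_0=\Delta\sigma^2/\eps^4$ and $A=\sigma L^\theta/\eps^2$.
\begin{itemize}
\item When $\theta\in[\frac12,1]$,
\[
\Tav\asymp\Td\asymp\Tb\asymp T_0+\frac{\sigma^2L}{\eps^2}.
\]
\item When $\theta>1$,
\[
\Tav\asymp\Td\asymp T_0+\frac{\sigma^2L}{\eps^2}+A,\qquad
\Tb\asymp T_0+\frac{\sigma^2L}{\eps^2}+\frac{A}{\log^{\theta-1}(e+A/T_0)}.
\]
\end{itemize}
The last bound is attained by $K=\lceil\frac12\log_2(e+A/T_0)\rceil$ blocks of equal length, with step size $2^{k-K}c_0\bar\eta$ in block $k$, for a small constant $c_0$. The others are attained by a constant step size of order $\bar\eta$.
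\end{theorem}

For $\theta>1$, Corollary~2 of \citet{ZXJ} reads, in our normalization,
\[
\Gav^2=O\Big(\sigma L^\theta\sqrt{\frac\Delta T}+\frac{\sigma^2L+\sigma L\log^{\theta-1}(T/\delta)}T\Big).
\]
Theorem~\ref{thm:sw} shows that the factor $L^\theta$ can be deleted from the first term, and that $T$ can be deleted from the logarithm. What remains is optimal for this criterion over all schedules.

For the best iterate, fix $\eps$ and the problem parameters and let $T$ grow. The smallest worst-case failure probability is then
\[
\exp\{-\Theta(T^{1/\theta})\}\ \text{ for non-increasing schedules},\qquad
\exp\{-\Theta((T\log^{\theta-1}T)^{1/\theta})\}\ \text{ for all schedules}.
\]
So a factor $\log^{\theta-1}T$ does belong to the problem when $\theta>1$, but it works in the algorithm's favor. The gain requires knowledge of the horizon: by \eqref{eq:first} below, it is lost whenever $\eta_1$ does not depend on $T$.

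\subsubsection{Proof Sketch}
The upper bounds start from the descent inequality of \citet{DD}. We cap its quadratic term by a linear one, using the Lipschitz assumption.
\begin{lemma}\label{lem:step}
Let $\phi=f_{1/2}-\inf_\X f$ and $D_t=\phi(x_{t+1})-\phi(x_t)$, and let $\xi_t$ be the noise in $g_t$. Then $\phi\ge0$, $\phi(x_1)\le\Delta$, $\Gamma_t\le2$, $|D_t|\le2\eta_t\|g_t\|$, and
\[
D_t\le-\tfrac12\eta_t\Gamma_t^2-\eta_t\langle\nabla\phi(x_t),\xi_t\rangle+\min\{\eta_t^2\|g_t\|^2,\,4\eta_t\|g_t\|\}.
\]
\end{lemma}
Until a good iterate appears, $\phi$ drifts down at rate $\eps^2\eta_t$. Since $\phi\ge0$, a failing run needs the noise to make up for this drift at \emph{every} time. With a constant step size, one early noise value of size about $\eps^2T$ is enough. If the step size doubles $K$ times, early noise is worth little later on. The cheapest way to fail is then to have one value of size about $\eps^2T/K$ in each block. For $\theta>1$ this multiplies the log-probability by $K^{1-1/\theta}$.

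One might try to increase $K$ by letting the steps grow beyond $\bar\eta$. The next lemma shows that such steps are worth no more than $\bar\eta$, however they are mixed with shorter ones.

\begin{lemma}\label{lem:hard}
In either noise model there are constants $c_1\le1\le C_1$ with the following properties. Take any schedule and put $h_t=C_1\eps^2R_t$.
\begin{itemize}
\item[(a)] Let $J_1,\dots,J_T$ be independent, symmetric, integer-valued random variables such that each $J_t/\eta_t$ has level $c_1\sigma$. Then some smooth instance has
\[
\P(\Gmin>\eps)\ge\frac12\,\P\Big(J_t\ge0\text{ and }\Delta+\sum_{i\le t}J_i\ge h_t\text{ for all }t\in[T]\Big).
\]
\item[(b)] In the sub-Weibull model, some smooth instance has $\P(\Gmin>\eps)\ge\frac14\exp(-C\eps^2T/\sigma^2)$.
\item[(c)] In the $p$-BCM model, suppose $h_T\le\Delta$. Then on some smooth instance, with probability at least $\frac12$, both $\Gmin>\eps$ and $\|g_t\|\le1+2\pi/\eta_t$ for all $t\in[T]$.
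\end{itemize}
The dimension is three in the sub-Weibull model and two in the $p$-BCM model.
\end{lemma}
One coordinate of the instance moves deterministically along a slope of order $\eps$. It keeps the gradient away from zero and tells the oracle the current time. The other coordinates carry tilted periodic functions. When a step exceeds $\bar\eta$, centered noise moves them uphill from well to well, and this cancels the progress in the first coordinate. The idea that state-dependent noise can drive motion in a periodic potential comes from physics \citep{But}.

\subsection{SsGD under $p$-BCM noises}\label{sec:bcm}
In this model we can describe the failure probability of an individual schedule. For $\alpha>0$ define
\[
\Phi_\alpha=\Big(\frac\sigma{\eps^2S_T}\Big)^p\sum_{t:\ \eps^2S_{t-1}<\alpha\Delta}\eta_t^p .
\]
\begin{theorem}\label{thm:each}
Consider the $p$-BCM model under \eqref{eq:regime}, and let $c_0=64^{-1/(p-1)}$. Every schedule with $\max_t\eta_t\le c_0\bar\eta$ and $\eps^2S_T\ge8\Delta$ satisfies
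\[
c\,\Phi_{1/C_1}\le\sup_{\text{instances}}\P(\Gmin>\eps)\le C\,\Phi_8 .
\]
\end{theorem}
Only the early steps appear in the numerator of $\Phi_\alpha$, while all steps appear in the denominator. Early steps should therefore be small and late steps large. The next theorem optimizes over schedules with no restriction on the step lengths.

\begin{theorem}\label{thm:bcm}
Consider the $p$-BCM model under \eqref{eq:regime}, and recall that $N=(\sigma/\eps^2)^{p/(p-1)}$. Then
\[
\Tav\asymp N\Big(\Delta+\delta^{-\frac1{p-1}}\Big),\qquad
\Td\asymp N\Big(\Delta+(\Delta/\delta)^{\frac1p}\Big),\qquad
\Tb\asymp N\Big(\Delta+(\Delta^p/\delta)^{\frac1{2p-1}}\Big).
\]
The constant step size $c_0\bar\eta$ attains the first two bounds. The third is attained by using $16\Delta/(\eps^2T)$ in the first half of the run and $c_0\bar\eta$ in the second half.
\end{theorem}

The familiar linear warm-up $\eta_t=c_0\bar\eta\,t/T$ lies in between. For $T\ge C\Delta N$, both sums in Theorem~\ref{thm:each} have order $\sqrt{\Delta NT}$ terms. Its worst-case failure probability therefore has order $\Delta^{(p+1)/2}(N/T)^{(3p-1)/2}$.

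Our instance also applies to clipped SsGD, which replaces $g_t$ in \eqref{eq:ssgd} by $\min\{1,\lambda_t/\|g_t\|\}g_t$.
\begin{corollary}\label{cor:clip}
Consider the $p$-BCM model with arbitrary $\rho,G,\sigma,\Delta>0$. Run clipped SsGD with batch size one and deterministic parameters such that $\lambda_t\ge2G$ and $\eta_t\lambda_t\ge r_0>0$. Put $G'=\min\{G,\sigma,\sqrt{\rho\Delta},\rho r_0/(4\pi)\}$. If $\eps\le\eps_0G'$ and
\[
T\le\frac{\rho\Delta}{C_1G'^2}\Big(\frac{G'\sigma}{\eps^2}\Big)^{\frac p{p-1}},
\]
then $\P(\Gmin>\eps)\ge\frac12$ on some smooth instance in $\R^2$.
\end{corollary}
\citet{ZXJ} take $\lambda_t=\max\{2G,\lambda t^{1/p}\}$ and $\eta_t=\eta_0\min\{1/\lambda_t,1/(G\sqrt t)\}$, or the same with $T$ in place of $t$. The corollary applies with $r_0=\eta_0\min\{1,\lambda/G\}$. For fixed $\eta_0$ and $\lambda$, no analysis of this method can improve their exponent $2p/(p-1)$. By Theorem~\ref{thm:bcm}, vanilla SsGD has the same exponent. With this tuning, clipping improves only the dependence on $\delta$.

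\subsubsection{Proof Sketch}
For the upper bound we stop the process at the first good iterate. A late step can do harm only if the run has not yet succeeded, so its contribution to the $p$-th moment is weighted by the failure probability at that time. The resulting recursion shows that all late steps together change the bound by a constant factor. For the lower bound we apply Lemma~\ref{lem:hard} with one jump of height about $h_T$, which may occur at any time before the initial gap is used up.

\section{Conclusion}
We have determined the complexity of single-sample SsGD on Lipschitz weakly convex objectives over all deterministic schedules, in both noise models. Constant steps are optimal for the weighted average. For the best iterate at high confidence, they are suboptimal when $\theta>1$ or when only a $p$-th moment is bounded, and a warm-up is optimal.

The best-iterate criterion says that a good point is visited, and we do not count the cost of identifying it. Our hard instances depend on the schedule and use state-dependent noise. They do not cover random or adaptive step sizes, or noise whose law is the same at every point.

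\newpage
\appendix
\section{Technical Lemmas}
On a smooth instance, $\nabla\phi(x)=\nabla f(\hat x)$ and $\|x-\hat x\|=\frac12\|\nabla\phi(x)\|$. Hence
\begin{align}\label{eq:smooth}
\Gamma_t\ge\tfrac23\|\nabla f(x_t)\|.
\end{align}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
The bounds $\phi\ge0$ and $\phi(x_1)\le\Delta$ follow from the definition. Let $x\in\X$ and $h\in\partial f(x)$. Weak convexity of $f$ and strong convexity of $f+\|\cdot-x\|^2$ give
\[
f(\hat x)\ge f(x)+\langle h,\hat x-x\rangle-\tfrac12\|x-\hat x\|^2,\qquad f(x)\ge f(\hat x)+\tfrac32\|x-\hat x\|^2 .
\]
Adding them, we get $\langle h,\nabla\phi(x)\rangle\ge\frac12\|\nabla\phi(x)\|^2$. In particular $\|\nabla\phi\|\le2$ on $\X$, so $|D_t|\le2\eta_t\|g_t\|$. It follows that $D_t+\eta_t\langle\nabla\phi(x_t),g_t\rangle\le4\eta_t\|g_t\|$. Since the projection is nonexpansive, we also have
\[
f_{1/2}(x_{t+1})\le f(\hat x_t)+\|\hat x_t-x_t+\eta_tg_t\|^2=f_{1/2}(x_t)-\eta_t\langle\nabla\phi(x_t),g_t\rangle+\eta_t^2\|g_t\|^2 .
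\]
Take the smaller of the two bounds, and use $h=g_t-\xi_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}
\begin{proof}
\textbf{Step 1. Rescaling.} We prove a relaxed statement. In it $c_1=1$; the Lipschitz and smoothness constants are at most a constant $C_0\ge1$; the initial gap is at most $C_0\Delta$; the noise has level $C_0\sigma$; and the event $\Gmin>\eps$ is replaced by $\min_t\|\nabla f(x_t)\|\ge\eps$.

To deduce the lemma, apply the relaxed statement with accuracy $2C_0\eps$ and steps $\eta_t/C_0$, and then divide the objective and the oracle by $C_0$. The iterates do not change, and the result is a smooth instance. Its gradients have norm at least $2\eps$ on the event in question, so $\Gmin>\eps$ by \eqref{eq:smooth}. The substitution multiplies $\eps^2R_t$ by at most a constant, and gives $c_1=1/C_0$. It also preserves the bound $\|\xi_t\|\le2\pi/\eta_t$, which we use for (c).

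\textbf{Step 2. The objective.} Fix $s\in C^\infty(\R)$ such that
\[
s(v+2\pi)=s(v)+16\pi,\qquad s(v)=v^2/2\ \text{ if }|v|\le\tfrac12,\qquad s'(v)=-1\ \text{ if }\cos v\le\tfrac12 .
\]
Such a function exists, because the periodic function $s'$ is unconstrained on $\frac12<|v|<\frac\pi3$, so its mean can be set to $8$. Let $B=\max|s'|$.

Let $\eta_*\in(0,1]$ be an absolute constant, chosen below. We have $\bar\eta\le\eps^2<\eta_*$. Call step $t$ \emph{short} if $\eta_t\le\bar\eta$, \emph{medium} if $\bar\eta<\eta_t\le\eta_*$, and \emph{long} otherwise. Put $u_t=\eps S_{t-1}$. Define $a$ by $a(0)=0$ and $a'=-\eps$, except that for each long step
\[
a'(u)=-\eps+(2+24B)\,\eps\sin^2\frac{\pi(u-u_t)}{\eps\eta_t},\qquad u\in[u_t,u_{t+1}].
\]
Shaping a function between known iterates is a standard device \citep{CGT}. The function $a'$ is bounded and Lipschitz with absolute constants. Moreover $a'(u_t)=-\eps$, and
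\begin{align}\label{eq:a}
a(u_{t+1})-a(u_t)=\begin{cases}12B\eps^2\eta_t&\text{for a long step},\\-\eps^2\eta_t&\text{otherwise}.\end{cases}
\end{align}
Let $\psi(y)$ equal $0$ for $y\le-1$, $(y+1)^2/2$ for $-1\le y\le0$, and $y+\frac12$ for $y\ge0$. Set
\[
w(u,v,z)=\Delta+2+a(u)+s(v)+\eps^2s(z/\eps),\qquad f=\psi\circ w,\qquad x_1=0 .
\]
Then $\nabla f=\psi'(w)\nabla w$ is bounded and Lipschitz with absolute constants. Also $\min f=0$ and $f(x_1)\le4\Delta$.

The oracle returns $\nabla f(x)+\xi(x,\zeta)$. The noise has no $u$-component, and it vanishes unless $u\in\{u_1,\dots,u_T\}$. These values are distinct, so we may specify the noise separately at each $u_t$ while the oracle remains a function of $(x,\zeta)$ alone.

We analyze the auxiliary recursion $x_{t+1}=x_t-\eta_t(\nabla w(x_t)+\xi(x_t,\zeta_t))$, whose first coordinate at time $t$ is $u_t$. If it satisfies $w(x_t)\ge0$ for all $t\in[T]$, then it coincides with SsGD on $f$, and $\|\nabla f(x_t)\|\ge\eps$ for all $t\in[T]$. For (a), it is therefore enough to find an event of probability at least $\frac12$, independent of $(J_t)$, on which
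\begin{align}\label{eq:height}
w(x_{t+1})\ge\Delta-C\eps^2R_t+16\pi\sum_{i\le t}J_i\qquad\text{for all }t\in[T].
\end{align}

\textbf{Step 3. The $p$-BCM oracle.} Take $\eta_*=1$ and omit the coordinate $z$. We define numbers $y_t$ and independent nonnegative integer variables $I_t$, independent of $(J_t)$. Let
\[
y_1=0,\qquad y_{t+1}=(1-\eta_t)y_t+2\pi\E I_t,
\]
where $I_t$ is chosen as follows.
\begin{itemize}
\item For a short step, $I_t=0$.
\item For a medium step, $I_t$ is Bernoulli with mean $\eps^2\eta_t$.
\item For a long step, $I_t$ is the unbiased rounding of $(\eta_t-1)y_t/(2\pi)$ to a neighboring integer. Thus $y_{t+1}=0$.
\end{itemize}
By induction, $0\le y_t\le2\pi\eps^2\le\frac12$. At $u=u_t$, let the $v$-component of the noise be $-2\pi(I_t-\E I_t+J_t)/\eta_t$. It is centered. It has level $C\sigma$, because $\E|I_t-\E I_t|^p/\eta_t^p$ is at most $2\eps^2\eta_t^{1-p}\le2\sigma^p$ for a medium step, and at most $1$ for a long step.

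We have $s'(2\pi k-y_t)=-y_t$ for every integer $k$. A second induction therefore gives
\[
v_{t+1}=2\pi\sum_{i\le t}(I_i+J_i)-y_{t+1},\qquad\text{so that}\qquad s(v_{t+1})\ge16\pi\sum_{i\le t}(I_i+J_i).
\]
Let $W_t$ be the sum of $\eps^2\eta_i-16\pi I_i$ over the medium steps $i\le t$. By \eqref{eq:a},
\[
w(x_{t+1})\ge\Delta+2-\eps^2R_t-W_t+16\pi\sum_{i\le t}J_i .
\]
For a Bernoulli variable $I$ with mean $\beta$, we have $\E e^{(\beta-16\pi I)/2}\le\exp\{\beta/2-\beta(1-e^{-8\pi})\}\le1$. So $e^{W_t/2}$ is a supermartingale. By Ville's inequality (Appendix~\ref{app:conc}), $\max_tW_t\le2$ with probability at least $1-1/e$. This proves \eqref{eq:height}. When all $J_t=0$ we have $\|\xi_t\|\le2\pi/\eta_t$, which gives (c).

\textbf{Step 4. The sub-Weibull oracle.} At $u=u_t$, let the $v$-component of the noise be $-2\pi J_t/\eta_t$. Then $v_{t+1}=2\pi\sum_{i\le t}J_i$ and $s(v_{t+1})=16\pi\sum_{i\le t}J_i$. Write $r=z/\eps$, and let the $z$-component be $-\eps\omega_t/\eta_t$, so that
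\[
r_{t+1}=r_t-\eta_ts'(r_t)+\omega_t .
\]
For short and long steps take $\omega_t=0$. For medium steps take
\[
\omega_t=\pm\kappa\sqrt{\eta_t}\,\mathbf 1\{\cos r_t>\tfrac12\},\qquad\kappa^2=12B+4,
\]
with a fair sign independent of $J_t$. Since $\eta_t>\eps^2/\sigma^2$ for a medium step, the $z$-component is at most $\kappa\sigma$ in absolute value. Thus $\|\xi\|\le C\sigma(1+Y)$, where $\E\exp(Y^{1/\theta})\le2$. We have $(1+Y)^{1/\theta}\le2(1+Y^{1/\theta})$, so Jensen's inequality shows that the noise has level $C_0\sigma$ for large $C_0$.

We track the coordinate $r$ through
\[
\Lambda(r)=8r+4(1-\cos r),\qquad Z_t=a(u_t)/\eps^2+\Lambda(r_t).
\]
Note that $Z_1=0$, $4\le\Lambda'\le12$ and $\Lambda''=4\cos r$. The difference $s-\Lambda$ is periodic, hence bounded. By \eqref{eq:a}, the increment $Z_{t+1}-Z_t$ is nonnegative for a long step, and at least $-(1+12B)\eta_t$ for a short step. For a medium step, Taylor's formula gives
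\[
\E_t\Lambda(r_{t+1})-\Lambda(r_t)\ge-\eta_ts'(r_t)\Lambda'(r_t)+2\cos(r_t)\,\E_t\omega_t^2-C\eta_t^{3/2},
\]
with an absolute constant $C$. If $\cos r_t\le\frac12$, the first term is at least $4\eta_t$ and the second is zero. Otherwise their sum is at least $(\kappa^2-12B)\eta_t=4\eta_t$. Choose $\eta_*$ with $C\sqrt{\eta_*}\le2$. Then every medium step satisfies, given the past,
\begin{align}\label{eq:drift}
\E_t[Z_{t+1}-Z_t]\ge\eta_t,\qquad Z_{t+1}-Z_t\text{ lies in an interval of length }24\kappa\sqrt{\eta_t}.
\end{align}
By Hoeffding's lemma, $\E_t\exp\{-(Z_{t+1}-Z_t)/(72\kappa^2)\}\le1$. By Ville's inequality, with probability at least $1-1/e$, all partial sums of the medium increments are at least $-72\kappa^2$. This event depends only on the signs. On it, for small $\eps_0$,
\[
a(u_{t+1})+\eps^2s(r_{t+1})\ge\eps^2Z_{t+1}-C\eps^2\ge-2-(1+12B)\eps^2R_t .
\]
This proves \eqref{eq:height}.

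\textbf{Step 5. Proof of (b).} In Step 4 take all $J_t=0$, and on short steps use $\omega_t=\pm\eta_t\sigma/\eps$ with a fair sign. The noise on these steps has norm $\sigma$, and $|\omega_t|\le\sqrt{\eta_t}$. Put $\mu=B+(B+1)^2$. Let $\Q$ be the law under which the signs of the short steps have mean $\mu\eps/\sigma<1$ and all else is unchanged. For a short step, $\omega_t$ then has mean $\mu\eta_t$, and
\[
\E^\Q_t\Lambda(r_{t+1})-\Lambda(r_t)\ge4(\mu-B)\eta_t-2(B+1)^2\eta_t\ge2\eta_t .
\]
So under $\Q$, both short and medium steps satisfy \eqref{eq:drift}. The argument of Step 4 shows that the event $F=\{w(x_t)\ge0\text{ for all }t\in[T]\}$ has $\Q(F)\ge\frac12$. By the Cauchy--Schwarz inequality,
\[
\tfrac14\le\Q(F)^2\le\P(F)\,\E\big[(d\Q/d\P)^2\big]\le\P(F)\,(1+\mu^2\eps^2/\sigma^2)^T.\qedhere
\]
\end{proof}

Taking all $J_t=0$ in (a), we see that every schedule with $\P(\Gmin>\eps)\le\delta$ on all smooth instances satisfies
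\begin{align}\label{eq:basic}
\Delta<h_T\le C_1T/N .
\end{align}

\subsection{A hard instance for the weighted average}
\begin{lemma}\label{lem:av}
Suppose a schedule has $\P(\Gav>\eps)\le\delta$ on all smooth instances. Then there are $m\in[T]$ with $S_m\ge S_T/4$ and $0<H\le C\eps^2S_T$ with the following property. If $J_1,\dots,J_m\in\{0,\pm H\}$ are independent and symmetric, and each $J_t/\eta_t$ has level $\sigma$, then
\[
\delta\ge\P(\text{exactly one $J_t$ is nonzero, and it equals }H).
\]
\end{lemma}
\begin{proof}
We first show that $\eta_k<S_T/4$ for every $k$. Run the method on $\frac12\cos x$ without noise. The map $x_1\mapsto x_k$ is continuous and fixes $0$ and $\pi$, so some $x_1$ gives $x_k=\pi/2$. Then $\Gamma_k\ge\frac13$ by \eqref{eq:smooth}, and $\eta_k\ge S_T/4$ would give $\Gav\ge\frac16>\eps$.

Let $m$ be the first index with $S_m\ge S_T/4$, so that $S_m<S_T/2$. Put $H=1+5\eps^2S_T$. By \eqref{eq:basic}, $C_1\eps^2S_T>1$, so $H\le C\eps^2S_T$. With $\gamma=\min\{\frac12,1/S_T\}$, take
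\[
f(u,v)=\gamma\psi(u)+\tfrac12\psi(v),\qquad x_1=(1,-1).
\]
The first coordinate takes the distinct values $u_t=1-\gamma S_{t-1}$. Let the noise be $(0,-J_t/\eta_t)$ at $u=u_t$ for $t\le m$, and zero elsewhere. This is a smooth instance.

On the stated event, $v$ rests at $-1$, jumps to $5\eps^2S_T$, and then decreases by $\eta_t/2$ per step while it is nonnegative. The iterates with $v_t\ge0$ have total step size at least $\min\{10\eps^2S_T,S_T/2\}=10\eps^2S_T$. Each of them has $\Gamma_t\ge\frac13$. Hence $\Gav>\eps$.
\end{proof}

\section{Concentration Inequalities}\label{app:conc}
We use three classical facts.
\begin{itemize}
\item \emph{Ville's inequality.} A nonnegative supermartingale that starts at $1$ ever reaches $b>0$ with probability at most $1/b$.
\item \emph{Hoeffding's lemma.} If $X$ lies in an interval of length $b$, then $\E e^{\nu(X-\E X)}\le e^{\nu^2b^2/8}$ for all real $\nu$.
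\item \emph{The inequality of \citet{vBE}.} Real martingale differences satisfy $\E|\sum X_t|^p\le2\sum\E|X_t|^p$ for $p\in[1,2]$.
\end{itemize}
The next lemma combines truncation, as in \citet{BMP}, with absorbing the variance into the descent term, as in \citet{MDB} and \citet{ZXJ}.

\begin{lemma}\label{lem:block}
Consider the sub-Weibull model with $\theta\ge1$. There are constants $c_0\le1$ and $C_2$ such that the following holds with $\Psi(\ell)=C_2(\sigma^2\ell+\sigma\ell^\theta)$. Take a block of $n\ge C_2N$ consecutive steps of the same size $\eta\le c_0\bar\eta$. For every $\ell\ge0$, with probability at least $1-3e^{-\ell}$ given the history before the block,
\begin{align}\label{eq:block}
\sum_{t\in\mathrm{block}}\Big(\frac{D_t}\eta+\frac{\Gamma_t^2}4\Big)\le\frac{n\eps^2}8+\Psi(\ell).
\end{align}
\end{lemma}
\begin{proof}
Let $Y_t=1+\|\xi_t\|/\sigma$. Then $\|g_t\|\le\sigma Y_t$ and $\E_t\exp(Y_t^{1/\theta})\le2e$. By Lemma~\ref{lem:step}, $D_t/\eta\le-\Gamma_t^2/2+X_t$, where
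\[
X_t=-\langle\nabla\phi(x_t),\xi_t\rangle+\min\{\eta\|g_t\|^2,4\|g_t\|\}.
\]
We have $X_t\le6\sigma Y_t$, $|X_t|\le\Gamma_t\sigma Y_t+\eta\sigma^2Y_t^2$ and $\E_tX_t\le C\eta\sigma^2$. For a large constant $C_3$, put
\[
b=\ell+\log(en),\qquad X_t'=\min\{X_t,6\sigma b^\theta\},\qquad\nu=(C_3\sigma^2+12\sigma b^{\theta-1})^{-1}.
\]
Since $\min\{Y_t,b^\theta\}\le Y_t^{1/\theta}b^{\theta-1}$, we have $\nu X_t'\le\frac12Y_t^{1/\theta}$. Now use $e^x\le1+x+\frac12x^2e^{\max\{x,0\}}$ and $\E_t[Y_t^4\exp(\frac12Y_t^{1/\theta})]\le C$. They give
\[
\E_te^{\nu X_t'}\le1+C\nu\eta\sigma^2+C\nu^2(\Gamma_t^2\sigma^2+\eta^2\sigma^4)\le\exp\{\nu(\Gamma_t^2/4+C\eta\sigma^2)\},
\]
where the last step uses $\nu\sigma^2\le1/C_3$ and $\eta\le1$. By iteration and Markov's inequality,
\[
\sum_t(X_t'-\Gamma_t^2/4)\le Cn\eta\sigma^2+\ell/\nu
\]
with probability at least $1-e^{-\ell}$. The probability that $X_t\ne X_t'$ for some $t$ is at most $2en\,e^{-b}=2e^{-\ell}$. Finally,
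\[
\ell/\nu\le C_3\sigma^2\ell+12\sigma b^\theta\le C(\sigma^2\ell+\sigma\ell^\theta+\sigma\sqrt n),
\]
and $Cn\eta\sigma^2+C\sigma\sqrt n\le n\eps^2/8$ when $c_0$ is small and $C_2$ is large.
\end{proof}

\section{SsGD under sub-Weibull noises}
In this section $N=\sigma^2/\eps^4$ and $T_0=\Delta N$.

\subsection{Proof of Theorem~\ref{thm:sw}: upper bounds}
\begin{proof}
If $\theta<1$, then $y\le1+y^{1/\theta}$ gives $\E\exp(\|\xi\|/(3\sigma))\le(2e)^{1/3}\le2$. So we may assume $\theta\ge1$.

\textbf{Case 1. Constant steps.} Apply Lemma~\ref{lem:block} to the whole run, with $\eta=c_0\bar\eta$ and $\ell=\log(3/\delta)$. Since $\sum_tD_t\ge-\Delta$, with probability at least $1-\delta$,
\[
\Gav^2\le\frac{\eps^2}2+\frac{4\Delta}{\eta T}+\frac{4\Psi(\ell)}T .
\]
This is at most $\eps^2$ when $T\ge C(T_0+\sigma^2L/\eps^2+A)$, which bounds all three complexities. For $\theta=1$ we have $A\le\sigma^2L/\eps^2$.

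\textbf{Case 2. Warm-up.} Use $K$ blocks of length $n\ge C2^KT_0$, with step size $\eta^{(k)}=2^{k-K}c_0\bar\eta$ in block $k$. For large $C$ we have $n\ge C_2N$ and $\eta^{(1)}n\eps^2\ge16\Delta$.

Let $\ell_k$ be the least $\ell\ge0$ for which \eqref{eq:block} holds in block $k$. Given the earlier blocks, $\P(\ell_k>\ell)\le3e^{-\ell}$, so $e^{\ell_k/2}$ has conditional mean at most $4$. By Markov's inequality, with probability at least $1-\delta$,
\begin{align}\label{eq:ell}
\bar\ell:=\frac1K\sum_{k=1}^K\ell_k\le3+\frac{2L}K .
\end{align}
Suppose $\Gmin>\eps$. Since $\phi\ge0$ at the end of each block, \eqref{eq:block} gives
\[
0\le\Delta+\sum_{j\le k}\eta^{(j)}\big(\Psi(\ell_j)-n\eps^2/8\big),\qquad\text{and hence}\qquad\frac{n\eps^2}{16}\le\sum_{j\le k}2^{j-k}\Psi(\ell_j),
\]
for every $k\in[K]$. Raise the last inequality to the power $1/\theta$ and average over $k$. The map $y\mapsto y^{1/\theta}$ is subadditive and concave, so
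\[
\Big(\frac{n\eps^2}{16}\Big)^{1/\theta}\le\frac1{1-2^{-1/\theta}}\cdot\frac1K\sum_{j=1}^K\Psi(\ell_j)^{1/\theta}\le C\big((\sigma^2\bar\ell)^{1/\theta}+\sigma^{1/\theta}\bar\ell\big).
\]
Thus $n\eps^2\le C\Psi(\bar\ell)$. If $n>C\eps^{-2}\Psi(3+2L/K)$, this contradicts \eqref{eq:ell}. Since $\sigma^2/\eps^2\le T_0$, we obtain failure probability at most $\delta$ with
\[
T=Kn\le C\Big(K2^KT_0+\frac{\sigma^2L}{\eps^2}+\frac A{K^{\theta-1}}\Big).
\]
For the stated $K$ we have $K^\theta2^K\le C4^K\le C(e+A/T_0)$. So $K2^KT_0\le C(T_0+A/K^{\theta-1})$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sw}: lower bounds}
\begin{proof}
Take a schedule with $\P(\Gmin>\eps)\le\delta$ on all smooth instances. This includes every schedule that succeeds for $\Gav$. By \eqref{eq:basic}, $T\ge cT_0$. Since $\log(1/(4\delta))\ge L/2$, Lemma~\ref{lem:hard}(b) gives $T\ge c\sigma^2L/\eps^2$. This settles $\theta\le1$.

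Let $\theta>1$. By a \emph{jump of height $H$ at time $t$} we mean a variable $J_t$ that equals each of $\pm H$ with probability
\[
\tfrac12\exp\{-(H/(c_1\sigma\eta_t))^{1/\theta}\},
\]
and is zero otherwise. Then $J_t/\eta_t$ has level $c_1\sigma$. At times without a jump we set $J_t=0$.

\textbf{Case 1. The weighted average.} In Lemma~\ref{lem:av}, some $t\le m$ has $\eta_t\ge S_T/(4T)$. A single jump of height $H$ at that time gives $\delta\ge\frac12\exp\{-(C\eps^2T/\sigma)^{1/\theta}\}$. So $T\ge cA$.

\textbf{Case 2. Non-increasing schedules.} Use Lemma~\ref{lem:hard}(a) with a single jump of height $\lceil h_T\rceil\le2h_T$ at time $1$. For any schedule with $h_T>\Delta$, some instance then has
\begin{align}\label{eq:first}
\P(\Gmin>\eps)\ge\tfrac14\exp\{-(2h_T/(c_1\sigma\eta_1))^{1/\theta}\}.
\end{align}
A non-increasing schedule has $h_T\le C_1\eps^2T\eta_1$. So $T\ge cA$.

\textbf{Case 3. Arbitrary schedules.} Let $K\ge1$ now be the number of integers $k\ge0$ with $2^k\Delta<h_T$. Then $h_T\le2^K\Delta$, and $K\le C\log(e+T/T_0)$ by \eqref{eq:basic}. Put $t_{-1}=0$ and $h_0=0$, and for $0\le k<K$ put
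\[
t_k=\min\{t:h_t>2^k\Delta\},\qquad n_k=t_k-t_{k-1}.
\]
Each increment of $h_t$ is at most $C_1/N\le\Delta/2$. Therefore
\[
h_{t_k}-h_{t_{k-1}}\ge2^{k-2}\Delta .
\]
It follows that $n_k\ge cN$, and that some $\tau_k\in(t_{k-1},t_k]$ has $C_1\eps^2\eta_{\tau_k}\ge2^{k-2}\Delta/n_k$. Place a jump of height $H_k=\lceil2^k\Delta\rceil$ at time $\tau_k$. Then $H_k/\eta_{\tau_k}\le8C_1\eps^2n_k$.

Suppose all $K$ jumps are positive. For $t<t_0$ we have $h_t\le\Delta$. For $t\ge t_0$, let $k$ be the largest index with $t_k\le t$. Then
\[
h_t\le2^{k+1}\Delta\le\Delta+\sum_{j\le k}H_j\le\Delta+\sum_{i\le t}J_i .
\]
Lemma~\ref{lem:hard}(a) now gives
\[
\delta\ge2^{-K-1}\exp\Big\{-C\sum_k(\eps^2n_k/\sigma)^{1/\theta}\Big\}.
\]
Each term of the sum is at least $c$, because $n_k\ge cN$. So the factor $2^{-K-1}$ can be absorbed into the exponential. By concavity and $\sum_kn_k\le T$,
\[
L\le CK^{1-1/\theta}(\eps^2T/\sigma)^{1/\theta},\qquad\text{and hence}\qquad A\le CT\log^{\theta-1}(e+T/T_0).
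\]
If $T\le A$, this gives $T\ge cA/\log^{\theta-1}(e+A/T_0)$. If $T>A$, the same bound is immediate.
\end{proof}

\section{SsGD under $p$-BCM noises}
We have $\min\{y^2,4y\}\le4y^p$ for $y\ge0$, and $\E_t\|g_t\|^p\le4\sigma^p$. If $\eta_t\le c_0\bar\eta$, then $\sigma^p\eta_t^p\le\eps^2\eta_t/64$, and Lemma~\ref{lem:step} gives
\begin{align}\label{eq:mom}
\E_tD_t\le-\tfrac12\eta_t\Gamma_t^2+\tfrac14\eps^2\eta_t,\qquad\E_t|D_t-\E_tD_t|^p\le C\sigma^p\eta_t^p .
\end{align}
For the lower bounds we use independent variables $J_t$ that equal each of $\pm H$ with probability $\beta_t/2$, and are zero otherwise. If $\sum_t\beta_t\le\frac12$, then
\begin{align}\label{eq:one}
\P(\text{exactly one $J_t$ is nonzero, and it equals }H)=\sum_t\frac{\beta_t}2\prod_{i\ne t}(1-\beta_i)\ge\frac14\sum_t\beta_t .
\end{align}

\subsection{Proof of Theorem~\ref{thm:each}}
\begin{proof}
\textbf{Upper bound.} Let $\Omega_t=\{\Gamma_1,\dots,\Gamma_t>\eps\}$. This event is determined by $\zeta_1,\dots,\zeta_{t-1}$. Put
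\[
P_t=\P(\Omega_t),\qquad b_t=\eps^2S_t,\qquad Q_t=\sigma^p\sum_{i\le t}\eta_i^pP_i,\qquad M_t=\sum_{i\le t}\mathbf 1_{\Omega_i}(D_i-\E_iD_i).
\]
By \eqref{eq:mom} and the von Bahr--Esseen inequality, $\E|M_t|^p\le CQ_t$. On $\Omega_t$ we have
\[
0\le\phi(x_{t+1})\le\Delta-b_t/4+M_t .
\]
Let $m$ be the first index with $b_m\ge8\Delta$. For $t\ge m$, the event $\Omega_t$ forces $M_t\ge b_t/8$, so $P_t\le CQ_t/b_t^p$. Since $P_{t+1}\le P_t$ and $\sigma^p\eta_{t+1}^p\le b_{t+1}-b_t$,
\[
Q_{t+1}\le Q_t\Big(1+C\,\frac{b_{t+1}-b_t}{b_t^p}\Big),\qquad m\le t<T .
\]
In this range $b_{t+1}\le2b_t$, so $\sum_t(b_{t+1}-b_t)b_t^{-p}\le4\int_8^\infty y^{-p}\,dy\le C$. Hence $Q_T\le CQ_m\le C\sigma^p\sum_{t\le m}\eta_t^p$, and $P_T\le C\Phi_8$.

\textbf{Lower bound.} We treat any schedule with $h_T>\Delta$, with no restriction on the step lengths. Let $m$ now be the first index with $h_m>\Delta$, and let $H=\lceil h_T\rceil\le2h_T$. Take
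\[
\beta_t=\tfrac12(c_1\sigma\tilde\eta_t/H)^p\quad\text{for }t\le m,\qquad\beta_t=0\quad\text{for }t>m .
\]
Then $J_t/\eta_t$ has level $c_1\sigma$. Since $\sigma^p\tilde\eta_t^p\le\eps^2\tilde\eta_t$, we have $\sum_t\beta_t\le\frac12\eps^2R_T/H^p\le\frac12$. The event in \eqref{eq:one} implies the event in Lemma~\ref{lem:hard}(a), because $h_t\le\Delta$ before the jump and $h_t\le H$ from the jump on. So some smooth instance has
\begin{align}\label{eq:low}
\P(\Gmin>\eps)\ge c\Big(\frac\sigma{\eps^2R_T}\Big)^p\sum_{t\le m}\tilde\eta_t^p .
\end{align}
Under the hypotheses of the theorem, $\tilde\eta_t=\eta_t$ and $h_T>\Delta$, and the right side is at least $c\,\Phi_{1/C_1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bcm}}
\begin{proof}
Recall that $(\sigma/\eps^2)^p=N^{p-1}$ and $\eps^2\bar\eta=1/N$.

\textbf{Upper bounds.} Let $T\ge16\Delta N/c_0$, and first take the constant step size $\eta=c_0\bar\eta$. If $\Gav>\eps$, then \eqref{eq:mom} gives
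\[
\sum_{t\le T}(D_t-\E_tD_t)\ge\eps^2\eta T/4-\Delta\ge\eps^2\eta T/8 .
\]
By the von Bahr--Esseen and Markov inequalities, this has probability at most $C(N/T)^{p-1}$.

For the same schedule, the sum in $\Phi_8$ has at most $C\Delta N$ terms. So $\P(\Gmin>\eps)\le C\Delta(N/T)^p$.

For the warm-up, let $T$ be even. The first $T/2$ steps are at most $c_0\bar\eta$, and they are exactly the steps in the sum in $\Phi_8$. Also $S_T\ge c_0\bar\eta T/2$. So
\[
\P(\Gmin>\eps)\le CN^{p-1}\,T\Big(\frac{\Delta}{\eps^2\bar\eta T^2}\Big)^p=C\Delta^p(N/T)^{2p-1}.
\]
Requiring each of these three probabilities to be at most $\delta$ gives the three upper bounds.

\textbf{Lower bounds.} In all cases, \eqref{eq:basic} gives $h_T>\Delta$ and $T\ge c\Delta N$. By \eqref{eq:low} and H\"older's inequality,
\[
\delta\ge cN^{p-1}m^{1-p}(h_m/h_T)^p .
\]
For an arbitrary schedule, $m\le T$ and $h_m/h_T\ge\Delta N/(C_1T)$. Hence $\delta\ge c\Delta^p(N/T)^{2p-1}$. For a non-increasing schedule, $h_m/h_T\ge m/T$ and $m\ge\Delta N/C_1$. Hence $\delta\ge c\Delta(N/T)^p$.

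For the weighted average, take $m$ and $H$ from Lemma~\ref{lem:av}. Choose $0\le\beta_t\le(\sigma\eta_t/H)^p$ for $t\le m$, with sum equal to $\min\{\frac12,\sum_{t\le m}(\sigma\eta_t/H)^p\}$. By Lemma~\ref{lem:av} and \eqref{eq:one}, this minimum is at most $4\delta\le\frac14$, so it equals its second argument. H\"older's inequality then gives
\[
4\delta\ge T^{1-p}(\sigma S_m/H)^p\ge c(N/T)^{p-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:clip}}
\begin{proof}
Normalize with $G'$ in place of $G$. Then the conditions on $\sigma$, $\Delta$ and $\eps$ in \eqref{eq:regime} hold, and the bound on $T$ gives $h_T\le C_1T/N\le\Delta$ in the normalized units. Take the instance of Lemma~\ref{lem:hard}(c). In the original units, with probability at least $\frac12$, the unclipped run has $\Gmin>\eps$ and
\[
\|g_t\|\le G'+\frac{2\pi G'}{\rho\eta_t}\le\frac{\lambda_t}2+\frac{r_0}{2\eta_t}\le\lambda_t\qquad\text{for all }t\in[T].
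\]
On this event clipping never acts, so the clipped and unclipped runs coincide.
\end{proof}
\end{document}
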